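\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Necessary Optimality Conditions for Continuous-Time Optimization Problems with Equality and Inequality Constraints of Variable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a multiplier rule for continuous-time problems in $L_\infty$ whose equality and inequality constraints are coupled through a Volterra integral. The data are $C^2$ in the decision variable, $C^1$ in the state and continuous in time. No rank condition is imposed. The multiplier consists of an integrable function and a measure, which lives on an arbitrarily thin tube around the solution. At a point of corank $r$, the measure charges only those degenerate multipliers whose Hessian has at most $r-1$ positive eigenvalues on the kernel of the active gradients. If there are none on the closure of the graph of the solution, and the terminal state is free, then the Karush-Kuhn-Tucker conditions hold with bounded multipliers, together with a local maximum condition, even where the rank drops. If at each time their state gradients lie in an open half-space, then a nontrivial Fritz John rule holds with an adjoint function of bounded variation.
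\end{abstract}

\section{Introduction}

The subject of this paper is the continuous-time problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{maximize} & P(z)=\displaystyle\int_0^T\phi(z(t),t)\,dt\\[2mm]
\mbox{subject to} & h(z(t),x_z(t),t)=0 ~~\mbox{a.e.}~t\in[0,T],\\
& g(z(t),x_z(t),t)\ge 0 ~~\mbox{a.e.}~t\in[0,T],\\
& x_z(T)\in C,\qquad z\in L_\infty([0,T];\R^n),
\end{array}
\end{equation}
where
\[
x_z(t)=\int_0^t f(z(s),t,s)\,ds\in\R^d,
\]
the maps $h$ and $g$ take values in $\R^p$ and $\R^m$, and $C\subset\R^d$ is closed. We write $G=(h,g)$. A prime denotes transposition, $\nabla$ and $\nabla^2$ denote derivatives in $z$, and $\nabla_x$ is the derivative in the state.

For continuous data, this format covers the bottleneck problems of Bellman \cite{bellman} and the programs of Hanson and Mond \cite{hanson}. It also covers optimal control problems with mixed constraints (Remark \ref{rem:ode}).

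Do Monte and de Oliveira \cite{source} obtained first and second order necessary conditions for (\ref{P}) when the state is absent. They assumed a uniform full rank condition, converted inequalities into equations by squared slack variables, and applied the uniform implicit function theorem of de Pinho and Vinter \cite{pinho}. The rank condition was later replaced by Mangasarian-Fromovitz and constant rank conditions \cite{mfcq,crcq}; see \cite{andreani} for control problems. Clarke and de Pinho \cite{clarke} work under a bounded slope condition, and Li and Ye \cite{liye} under calmness and a weak basic qualification. Asymptotic conditions that need no qualification have also been developed, together with the weakest properties under which their limits give exact conditions \cite{akkt,akktreg,awmp}. These properties concern sequences of approximate multipliers, and checking them requires some control of those sequences.

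The main obstacle is a feasible point at which some multiplier $\mu$ satisfies
\begin{equation}\label{deg}
\mu'\nabla G=0,\qquad \mu'\nabla_xG\ne0 .
\end{equation}
The constraints $z_1z_2=x$ and $z_1^2=x$ have such points, and small $C^2$ perturbations do not remove them. There the constraint cannot be solved for $z$ with Lipschitz dependence on $x$, and the rank and slope conditions above fail. For \emph{inequality} constraints, Dubovitskii and Milyutin showed that such points give rise to a measure in the adjoint equation; see \cite{dmitruk,do} and the recent work \cite{becerril,cortez}. Their theory is the closest to ours. In the versions known to us, equality constraints must still be regular. Inequality multipliers have a sign, so they keep their mass under weak limits, whereas equality multipliers can oscillate and cancel. Degenerate equations have been treated when they have the structure of a differential-algebraic system of fixed index \cite{gerdts}, which is not the case in the two examples.

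Here we remove the rank condition from both kinds of constraints, and use second order information in place of the missing sign. At a point where the active gradients have corank $r$, call a unit multiplier $\mu$ \emph{singular} if $\mu'\nabla G=0$ and $\nabla^2(\mu'G)$ has at most $r-1$ positive eigenvalues on their kernel. Under the smoothness hypothesis (H1) below, we prove the following for every $L_\infty$-local solution.
\begin{itemize}
\item A multiplier rule holds in which the measure charges only singular multipliers, at points arbitrarily close to the closure of the graph of the solution (Theorem \ref{main}). No qualification is needed, although without one the rule may hold trivially.
\item If at each time the vectors $\nabla_xG'\mu$, with $\mu$ singular on that closure, lie in an open half-space, then the rule is nontrivial (Theorem \ref{FJ}). This applies to every solution of a problem whose only pointwise constraint is $z_1^2=x$.
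\item If there are no singular multipliers on that closure, then the measure vanishes and the multipliers are bounded. With a free terminal state we get the Karush-Kuhn-Tucker (KKT) conditions, a local maximum condition and, where $r\le1$, a pointwise second order condition (Theorem \ref{KKT}). This applies to $z_1z_2=x$. It also applies to $|z|^2\ge x$, for which the Dubovitskii-Milyutin conditions allow a measure.
\end{itemize}
For at most $n$ equations of corank one, the last hypothesis is the weakest condition on the first two derivatives that guarantees the KKT conditions (Proposition \ref{sharp}).

Eigenvalue counts of this kind are known for finitely many constraints, from Arutyunov's conditions for abnormal problems \cite{arutyunov} and the openness theorem of Agrachev and Sarychev \cite{agrachev}. We borrow the count, and the use of penalization, from that theory. Its results do not apply directly, because the linearized constraints of (\ref{P}) may have infinite corank and a range that is not closed. The main difficulty is that approximate multipliers may concentrate on small sets of times where the approximate solution reaches the boundary of the neighborhood in which we optimize. We prevent this by means of an auxiliary control, which is subject to the constraints but enters neither $P$ nor $x_z$.

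Section 2 fixes the notation and lists the results we quote. Section 3 deals with a single instant of time. The general rule is proved in Section 4, and Section 5 derives the KKT conditions and gives examples.

\section{Preliminaries}

Throughout the paper we assume:
\begin{itemize}
\item[(H1)] $\phi$, $f$ and $G$ are twice differentiable in $z$, and $G$ is differentiable in $x$. These functions and derivatives are jointly continuous in all variables.
\item[(H2)] $\bar z$ is feasible for (\ref{P}), and there is $\epsilon>0$ such that $P(z)\le P(\bar z)$ for all feasible $z$ with $\|z-\bar z\|_\infty\le\epsilon$.
\end{itemize}
The number $\epsilon$ need not be small. We fix a bounded representative of $\bar z$ and put $\bar x=x_{\bar z}$ and $\bar w(t)=(\bar z(t),\bar x(t),t)$. We also set
\[
K=\{0\}\times\R^m_+,\qquad G^-=(h,\min\{g,0\}),\qquad V=|G^-|=\dist(G,K).
\]

Let $w=(y,x,t)$ satisfy $G(w)\in K$. Denote by $G_a$ the map formed by $h$ and the $g_j$ that vanish at $w$, and by $\ell$ its number of components. Put
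\[
N(w)=\ker\nabla G_a(w),\qquad r(w)=\ell-\operatorname{rank}\nabla G_a(w).
\]
A vector $\mu=(u,v)\in\R^p\times\R^m$ is \emph{admissible} at $w$ if $v\ge0$ and $v'g(w)=0$.

\begin{definition}\label{def:sing}
A unit vector $\mu$ is \emph{singular} at $w$ if it is admissible, $\mu'\nabla G(w)=0$, and the restriction of $\nabla^2(\mu'G)(w)$ to $N(w)$ has at most $r(w)-1$ positive eigenvalues. The set of singular vectors is denoted by $S(w)$.
\end{definition}

If $r(w)=1$, the left kernel of $\nabla G_a(w)$ is spanned by one vector $\mu$. We say that $w$ is \emph{curved} if $r(w)=1$ and $\nabla^2(\mu'G_a)(w)$ does not vanish identically on $N(w)$.

Let $\cZ$ be the closure in measure of the graph of $\bar z$, that is, the support of the image of Lebesgue measure under $t\mapsto(\bar z(t),t)$. This set is compact and contains $(\bar z(t),t)$ for a.e. $t$. For $\rho\ge0$, let $\cS_\rho$ be the set of triples $(y,t,\mu)$ such that
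\[
|y-z|\le\rho\ \mbox{ for some }(z,t)\in\cZ,\qquad G(y,\bar x(t),t)\in K,\qquad \mu\in S(y,\bar x(t),t).
\]

\begin{lemma}\label{closed}
The sets $\cS_\rho$ are compact, and $\bigcap_{\rho>0}\cS_\rho=\cS_0$.
\end{lemma}
\begin{proof}
It suffices to show that $S$ has a closed graph. Since $\dim N(w)=n-\ell+r(w)$, the eigenvalue condition says that $\nabla^2(\mu'G)(w)$ is negative semidefinite on a subspace of $N(w)$ of dimension at least $n-\ell+1$.

Let $(w_k,\mu_k)\to(w,\mu)$ with $\mu_k\in S(w_k)$. We may assume that the same $\ell_0$ constraints are active at all $w_k$, and that the corresponding subspaces converge. The limit has dimension at least $n-\ell_0+1$, and $\nabla^2(\mu'G)(w)$ is negative semidefinite on it. Intersect it with the kernels of the $\ell-\ell_0$ further gradients that are active at $w$. This gives the required subspace. The other conditions on $\mu$ are clearly closed.
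\end{proof}

\begin{remark}\label{rem:ode}
Suppose that $\phi$ and $f$ also depend on the state, in a $C^2$ way, as they do in optimal control. Introduce a variable $z_0\in\R^d$ with the constraint $z_0-x=0$, and write $z_0$ for the state in $\phi$ and $f$. The new problem has the form (\ref{P}). A vector $\mu$ with $\mu'\nabla G=0$ has zero components for the new constraint. Hence the corank and the singular vectors are unchanged.
\end{remark}

We shall use three known results. The first is the Borwein-Preiss principle \cite[Theorem 2.5.2]{bz}, with the squared norm as gauge and the weights $\theta2^{-i-1}$, $i\ge0$.

\begin{proposition}\label{BP}
Let $U$ be a bounded closed convex subset of a Hilbert space, and let $J:U\to\R$ be lower semicontinuous and bounded below. Let $\theta,\delta>0$ and $J(z_0)\le\inf J+\delta$. Then there are $z_1,c\in U$ such that $J(z_1)\le J(z_0)$, $\|z_1-z_0\|^2\le2\delta/\theta$, and $z_1$ minimizes $J+\theta\|\cdot-c\|^2$ on $U$.
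\end{proposition}

The second is a special case of the uniform implicit function theorem \cite[Corollary 4.2]{pinho}.

\begin{proposition}\label{IFT}
Let the maps $\psi_k(\gamma,\omega)$ be bounded in $C^2$ on a fixed ball about the origin, with $\psi_k(0,0)=0$. Suppose that the matrices $\nabla_\omega\psi_k(0,0)$ have uniformly bounded inverses. Then there are $C^1$ maps $\omega_k$, defined on a common ball about $0$ and with a common Lipschitz constant, such that $\omega_k(0)=0$ and $\psi_k(\gamma,\omega_k(\gamma))=0$.
\end{proposition}

The third combines the existence of Young measures with the biting lemma \cite[Chapter 6]{pedregal}.

\begin{proposition}\label{Young}
Let $(\lambda_k)$ be bounded in $L_1([0,T];\R^{p+m})$. Along a subsequence, there are numbers $A_k\to\infty$ and a measurable family of probability measures $\nu_t$ with the following properties. The truncations $\lambda_k^\flat=\lambda_k1_{\{|\lambda_k|\le A_k\}}$ are uniformly integrable, and weakly in $L_1$,
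\[
\lambda_k^\flat\rightharpoonup\int\xi\,d\nu_t(\xi),\qquad |\lambda_k^\flat|\rightharpoonup\int|\xi|\,d\nu_t(\xi).
\]
For a.e. $t$, every point of the support of $\nu_t$ is a cluster point of $(\lambda_k(t))$.
\end{proposition}

For the last assertion, let $O$ be an open ball with rational center and radius. Then $\nu_t(O)=0$ for almost every $t$ such that $\lambda_k(t)\notin O$ for all large $k$.

\section{Multipliers at a single instant of time}

In this section $G=(h,g)$ and a scalar function $H$ are $C^2$ functions of $y$ alone, defined on a closed ball $B\subset\R^n$. The point $z$ is interior to $B$ and need not be feasible.

\begin{definition}\label{def:level}
A vector $\lambda=(u,v)$ is a \emph{level multiplier} for $(H,G)$ at $z$ on $B$ if:
\begin{itemize}
\item[(M1)] $v\ge0$, $v_j=0$ whenever $g_j(z)>0$, and $\nabla(H+\lambda'G)(z)=0$;
\item[(M2)] $\gamma'\nabla^2(H+\lambda'G)(z)\gamma\le0$ for every $\gamma$ annihilated by $\nabla h(z)$ and by the gradients of the $g_j$ with $g_j(z)\le0$;
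\item[(M3)] $H(y)\le H(z)$ for every $y\in B$ with $G^-(y)=G^-(z)$.
\end{itemize}
\end{definition}

These properties are preserved if $B$ is shrunk, or if $H$ and $\lambda$ are multiplied by the same positive number.

\begin{lemma}\label{pen}
Let $\chi(s)=\frac\kappa2(s-\tau)_+^2$ with $\kappa,\tau>0$. If $V(z)>0$, we also allow $\chi(s)=s$. Put $\lambda=-\dot\chi(V(z))G^-(z)/V(z)$, with $\lambda=0$ if $V(z)=0$.
\begin{itemize}
\item[(i)] If $z$ maximizes $H-\chi(V)$ on $B$, then $\lambda$ is a level multiplier for $(H,G)$.
\item[(ii)] If $z$ minimizes $\chi(V(y))+\frac\kappa2(|y-a|^2-R)_+^2$ on $B$, then $\lambda$ is a level multiplier for $(-\alpha|\cdot-a|^2,G)$, where $\alpha=\kappa(|z-a|^2-R)_+$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\xi\mapsto\chi(\dist(\xi,K))$ is differentiable at $G(z)$, with gradient $-\lambda$. Near that point it does not depend on the components with $g_j(z)>0$. This gives (M1) in both cases. If $\gamma$ is as in (M2), the remaining components of $G(z+s\gamma)-G(z)$ are $O(s^2)$, and so
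\begin{equation}\label{exp}
\chi(V(z+s\gamma))-\chi(V(z))=-\lambda'[G(z+s\gamma)-G(z)]+o(s^2).
\end{equation}
In case (i), (M2) follows from (\ref{exp}), and (M3) is immediate.

Consider case (ii), and let $\gamma$ be as in (M2). By (M1), $\alpha(z-a)'\gamma=0$. If $(z-a)'\gamma=0$, the second term of the minimized function increases by $\alpha s^2|\gamma|^2+o(s^2)$ along $z+s\gamma$. Otherwise $\alpha=0$, and we choose the sign of $\gamma$ so that this term stays zero for small $s>0$. Either way, (\ref{exp}) gives (M2). Finally, a point $y$ violating (M3) would have $V(y)=V(z)$ and $|y-a|<|z-a|$, with $\alpha>0$. This contradicts the minimality of $z$.
\end{proof}

Property (M2) alone would bound the number of positive eigenvalues by $r$ in the limit. Property (M3) lowers the bound to $r-1$, and both examples of the introduction depend on this gain. For one quadratic constraint, the effect is familiar from trust region problems \cite{more}.

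\begin{proposition}\label{limit}
Let $B$ have center $z$. Suppose that $H_k\to H$ and $G_k\to G$ in $C^2(B)$, that $z_k\to z$, and that $G(z)\in K$. Let $\lambda_k$ be level multipliers for $(H_k,G_k)$ at $z_k$ on $B$, with $\lambda_k\to\lambda$, and put $L=H+\lambda'G$. Then $\lambda$ is admissible at $z$ and $\nabla L(z)=0$. Moreover:
\begin{itemize}
\item[(i)] if $H=0$ and $|\lambda|=1$, then $\lambda\in S(z)$;
\item[(ii)] if $r(z)=0$ or $z$ is curved, then $\nabla^2L(z)$ is negative semidefinite on $N(z)$.
\end{itemize}
\end{proposition}
\begin{proof}
The first assertions follow from (M1). Shrink $B$ so that the constraints inactive at $z$ are positive on $B$ for all large $k$, and discard them. Put $L_k=H_k+\lambda_k'G_k$, $N=N(z)$ and $r=r(z)$. Then $\nabla L_k(z_k)=0$, the matrix $\nabla^2L_k(z_k)$ is negative semidefinite on $\ker\nabla G_k(z_k)$, and $z_k$ maximizes $H_k$ on $\{y\in B\mid G_k(y)=G_k(z_k)\}$. If $r=0$, these kernels converge to $N$, which proves (ii) in that case.

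Let $r\ge1$, and let $Y$ be the left kernel of $\nabla G(z)$, so that $\dim Y=r$. We claim:
\begin{quote}
there are no $\mu\in Y$ and $r$-dimensional subspace $E\subset N$ such that $\nabla^2L(z)$ and $\nabla^2(\mu'G)(z)$ are both positive definite on $E$.
\end{quote}
Suppose that they exist. Let $\Pi$ be the orthogonal projection onto $Y^\perp$, the range of $\nabla G(z)$. Apply Proposition \ref{IFT} to
\[
\psi_k(\gamma,\omega)=\Pi[G_k(z_k+\gamma+\omega)-G_k(z_k)],\qquad \gamma\in E,\quad\omega\in N^\perp .
\]
Since $\nabla_\gamma\psi_k(0,0)\to0$, Taylor's formula gives $|\omega_k(\gamma)|\le c_0(\beta_k+|\gamma|)|\gamma|$, with $\beta_k\to0$ and $c_0$ independent of $k$. Define
\[
y_k(\gamma)=z_k+\gamma+\omega_k(\gamma),\qquad \Phi_k(\gamma)=G_k(y_k(\gamma))-G_k(z_k)\in Y .
\]
By Taylor's formula again, there are $s,c>0$ such that, for large $k$ and $|\gamma|\le s$,
\begin{align}
L_k(y_k(\gamma))-L_k(z_k)&\ge c|\gamma|^2,\label{g1}\\
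\mu'\Phi_k(\gamma)&\ge c|\gamma|^2-2|\mu'\nabla G_k(z_k)|\,|\gamma|.\label{g2}
\end{align}

If $\Phi_k(\gamma)=0$, the left side of (\ref{g1}) equals $H_k(y_k(\gamma))-H_k(z_k)\le0$. Hence $0$ is the only zero of $\Phi_k$ in the ball $|\gamma|\le s$. Next suppose that $\nabla\Phi_k(0)\gamma=0$ for some $\gamma\ne0$. Then $\gamma+\nabla\omega_k(0)\gamma$ lies in $\ker\nabla G_k(z_k)$, and by (\ref{g1}) the form $\nabla^2L_k(z_k)$ is positive on this vector. That is impossible, so $\nabla\Phi_k(0):E\to Y$ is invertible. The Brouwer degree of $\Phi_k$ on the ball, relative to $0$, is therefore $\pm1$.

On the other hand, $\mu'\nabla G_k(z_k)\to0$. By (\ref{g2}), $\mu'\Phi_k>0$ on the sphere $|\gamma|=s$ for large $k$. The linear homotopy from $\Phi_k$ to the constant $\mu$ has no zero on this sphere, so the degree is $0$. This contradiction proves the claim.

In case (i) we have $\lambda\in Y$, so $r\ge1$, and the claim with $\mu=\lambda$ shows that $\lambda$ is singular. Finally, let $z$ be curved, let $\mu$ span $Y$, and suppose that $\gamma'\nabla^2L(z)\gamma>0$ for some $\gamma\in N$. After a small change of $\gamma$ we have $\gamma'\nabla^2(\mu'G)(z)\gamma\ne0$, and we can make this number positive by changing the sign of $\mu$. This contradicts the claim with $E=\R\gamma$.
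\end{proof}

We now restore the variables $x$ and $t$.

\begin{lemma}\label{lsc}
Let $G(y,x,t)\in K$, $S(y,x,t)=\emptyset$ and $x_k\to x$. Then there are $y_k\to y$ with $G(y_k,x_k,t)\in K$ for all large $k$.
\end{lemma}
\begin{proof}
Choose positive numbers $\beta_k\to0$ with $V(y,x_k,t)/\beta_k\to0$. Let $y_k$ minimize $V(\cdot,x_k,t)+\beta_k|\cdot-y|^2$ on the closed unit ball about $y$. Comparison with $y$ shows that $y_k\to y$. If $V(y_k,x_k,t)>0$ infinitely often, Lemma \ref{pen}(i) gives level multipliers of norm one for $H_k=-\beta_k|\cdot-y|^2$. By Proposition \ref{limit}(i), any cluster point of these is singular, a contradiction.
\end{proof}

\section{Fritz John conditions without rank assumptions}

We denote by $\mathcal N_C(a)$ the limiting normal cone to $C$ at $a$, which consists of the limits of proximal normals at points of $C$ tending to $a$. Given $\lambda_0\ge0$, $\zeta\in\R^d$ and an $\R^d$-valued measure $\pi$ on $[0,T]$, the associated Hamiltonian is
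\begin{equation}\label{Ham}
H(y,s)=\lambda_0\phi(y,s)+\zeta'f(y,T,s)+\int_{[s,T]}f(y,t,s)'\,d\pi(t).
\end{equation}
When $f$ does not depend on $t$, this is the usual Hamiltonian with the adjoint function $s\mapsto\zeta+\pi([s,T])$, which has bounded variation.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $0<\rho<\epsilon/2$. Then there are $\lambda_0\ge0$, $\zeta\in-\mathcal N_C(\bar x(T))$, $\lambda=(u,v)\in L_1([0,T];\R^p\times\R^m)$ and a finite nonnegative measure $\sigma$ on $\cS_{2\rho}$ such that the following statements hold, with
\begin{equation}\label{pi}
\pi(D)=\int_D\nabla_xG(\bar w(t))'\lambda(t)\,dt+\int_{\{t\in D\}}\nabla_xG(y,\bar x(t),t)'\mu\;d\sigma(y,t,\mu)
\end{equation}
for Borel sets $D\subset[0,T]$, and $H$ given by (\ref{Ham}).
\begin{itemize}
\item[(a)] Either $\lambda_0+|\zeta|+\|\pi\|>0$, or $\lambda=0$ and $\sigma\ne0$.
\item[(b)] For a.e. $t$,
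\[
\nabla H(\bar z(t),t)+\nabla G(\bar w(t))'\lambda(t)=0,\qquad v(t)\ge0,\qquad v(t)'g(\bar w(t))=0 .
\]
\item[(c)] For a.e. $t$, we have $H(y,t)\le H(\bar z(t),t)$ for every $y$ such that $|y-\bar z(t)|\le\rho$, $G(y,\bar x(t),t)\in K$ and $S(y,\bar x(t),t)=\emptyset$.
\item[(d)] For a.e. $t$ such that $r(\bar w(t))=0$ or $\bar w(t)$ is curved,
\begin{equation}\label{Leg}
\gamma'\big\{\nabla^2H(\bar z(t),t)+\nabla^2(\lambda(t)'G)(\bar w(t))\big\}\gamma\le0\quad\mbox{for all }\gamma\in N(\bar w(t)).
\end{equation}
\item[(e)] If $\cS_0=\emptyset$, there is a constant $c$ such that, for a.e. $t$,
\[
|\lambda(t)|\le c\big(\lambda_0+|\zeta|+|\pi|([t,T])\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We construct approximate solutions in Steps 1 to 4 and pass to the limit in Steps 5 and 6.

\medskip\noindent\textbf{STEP 1:} We fix some constants. Let $B_t$ be the closed ball of radius $\epsilon$ about $\bar z(t)$, and let
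\[
U=\{z\in L_2([0,T];\R^n)\mid z(t)\in B_t~\mbox{a.e.}\}
\]
carry the $L_2$ metric. The states $x_z$, $z\in U$, are uniformly bounded and equicontinuous. Both $P(z)$ and $x_z$, in the uniform norm, depend continuously on $z\in U$. If $z$ is changed within $U$ on a set $D$, they change by $O(|D|)$.

Let $C_0$ bound $\|\nabla_xG(y,x_z(t),t)\|$ for $y\in B_t$ and $z\in U$. Let $C_1$ bound the $C^2(B_t)$ norm of $H(\cdot,t)$, for all $t$ and all Hamiltonians (\ref{Ham}) with $\lambda_0\le1$, $|\zeta|\le1$ and $\|\pi\|\le C_0$. Choose a nonnegative $b\in C^2(\R^n)$ with
\begin{equation}\label{b}
b(\gamma)=0\ \mbox{ for }|\gamma|\le\rho,\qquad b(\gamma)>2C_1+1\ \mbox{ for }|\gamma|\ge2\rho .
\end{equation}

\medskip\noindent\textbf{STEP 2:} We solve an auxiliary problem in which the constraints hold with a tolerance $\tau$. Fix $\theta\in(0,1)$ and define
\begin{equation}\label{M}
M(t,x,\tau,R)=\min_{y\in B_t}\big\{(V(y,x,t)-\tau)_+^2+(|y-\bar z(t)|^2-R)_+^2\big\}.
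\end{equation}
This function is measurable in $t$. It is Lipschitz in $(x,\tau,R)$ on bounded sets, uniformly in $t$. Call $(z,\tau,R)\in U\times[0,\infty)^2$ \emph{acceptable} if
\begin{gather*}
P(z)\ge P(\bar z)+\theta^2-\tau,\qquad \dist(x_z(T),C)\le\tau,\\
V(z(t),x_z(t),t)\le2\tau\quad\mbox{and}\quad M(t,x_z(t),\tau,R)=0\quad\mbox{a.e.}
\end{gather*}
The last condition asks for a second control, within $\sqrt R$ of $\bar z$, that satisfies the constraints along the same state with half the tolerance.

The acceptable triples form a closed set, which contains $(\bar z,\theta^2,0)$. By (H2), \emph{no acceptable triple has $\tau=0$}. The function
\[
\Theta(z)=\min\{\tau+\theta R\mid(z,\tau,R)\mbox{ is acceptable}\}
\]
is finite, nonnegative and lower semicontinuous on $U$. Apply Proposition \ref{BP} to $\Theta(z)+\int_0^T b(z-\bar z)\,dt$, with $z_0=\bar z$ and $\delta=\theta^2$. We obtain a minimizer $z^*\in U$ and a center $c^*\in U$, with
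\begin{equation}\label{zstar}
\Theta(z^*)\le\theta^2,\qquad\|z^*-\bar z\|_2^2\le2\theta .
\end{equation}
Put
\[
Q(y,t)=b(y-\bar z(t))+\theta|y-c^*(t)|^2+\theta|y-z^*(t)|^2
\]
and $J^*=\Theta(z^*)+\int_0^TQ(z^*(t),t)\,dt$. Then
\begin{equation}\label{strong}
\Theta(z)+\int_0^TQ(z(t),t)\,dt\ge J^*+\theta\|z-z^*\|_2^2\quad\mbox{for all }z\in U .
\end{equation}

\medskip\noindent\textbf{STEP 3:} We penalize the auxiliary problem. For $\kappa\ge1$ and $(z,\tau,R)\in U\times\R^2$, let
\[
I_\kappa(z,\tau,R)=\tau+\theta R+\int_0^TQ(z(t),t)\,dt+\frac\kappa2\Delta(z,\tau,R),
\]
where
\begin{align*}
\Delta(z,\tau,R)={}&(P(\bar z)+\theta^2-P(z)-\tau)_+^2+(\dist(x_z(T),C)-\tau)_+^2\\
&+\int_0^T\big[(V(z(t),x_z(t),t)-2\tau)_+^2+M(t,x_z(t),\tau,R)\big]\,dt .
\end{align*}
We have $\Delta\ge\tau_-^2+TR_-^2$, where the subscript denotes the negative part. Hence $I_\kappa$ is bounded below and coercive in $(\tau,R)$, uniformly in $z$. Its minimum over $(\tau,R)$ is a continuous function of $z$, with infimum at most $J^*$. Proposition \ref{BP}, applied to this function, gives $c^\kappa\in U$ and a minimizer $(z^\kappa,\tau^\kappa,R^\kappa)$ of
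\begin{equation}\label{Ik}
I_\kappa(z,\tau,R)+\kappa^{-1}\|z-c^\kappa\|_2^2
\end{equation}
on $U\times\R^2$, with $I_\kappa(z^\kappa,\tau^\kappa,R^\kappa)\le J^*+1/\kappa$. Let $x^\kappa$ be the state of $z^\kappa$, and let $y^\kappa(t)$ be a measurable minimizer in (\ref{M}) at $(t,x^\kappa(t),\tau^\kappa,R^\kappa)$.

The lower bound on $\Delta$ shows that $\tau^\kappa$ and $R^\kappa$ are bounded and that $\Delta(z^\kappa,\tau^\kappa,R^\kappa)=O(1/\kappa)$. Along a sequence $\kappa\to\infty$, we thus have $\tau^\kappa\to\tau^\infty\ge0$, $R^\kappa\to R^\infty\ge0$, and $x^\kappa\to x^\infty$ uniformly. Passing to the limit in the integral of $M$ gives
\begin{equation}\label{Minf}
M(t,x^\infty(t),\tau^\infty,R^\infty)=0\quad\mbox{a.e.}
\end{equation}
Since $M$ is Lipschitz uniformly in $t$, it follows that $M(t,x^\kappa(t),\tau^\kappa,R^\kappa)\to0$ \emph{in $L_\infty$}. Thus, uniformly outside a null set,
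\begin{equation}\label{unif}
V(y^\kappa(t),x^\kappa(t),t)\le\tau^\infty+o(1),\qquad|y^\kappa(t)-\bar z(t)|^2\le R^\infty+o(1).
\end{equation}

The set on which $V(z^\kappa(t),x^\kappa(t),t)>2\tau^\kappa+\kappa^{-1/4}$ has measure $O(\kappa^{-1/2})$. Let $\hat z^\kappa$ equal $y^\kappa$ on this set and $z^\kappa$ elsewhere. The state of $\hat z^\kappa$ also tends to $x^\infty$, and $P(\hat z^\kappa)-P(z^\kappa)\to0$. By (\ref{Minf}), (\ref{unif}) and the bound on $\Delta$, the triple $(\hat z^\kappa,\tau^\infty+\beta_\kappa,R^\infty)$ is acceptable for suitable $\beta_\kappa\downarrow0$. So (\ref{strong}) yields
\[
J^*+\theta\|\hat z^\kappa-z^*\|_2^2\le\tau^\infty+\theta R^\infty+\int_0^TQ(z^\kappa(t),t)\,dt+o(1)\le J^*+o(1).
\]
Therefore $\hat z^\kappa$ and $z^\kappa$ tend to $z^*$, the triple $(z^*,\tau^\infty,R^\infty)$ is acceptable, and $\tau^\infty+\theta R^\infty\le\Theta(z^*)\le\theta^2$. In particular, $\tau^\infty>0$.

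Now take $\theta=\theta_k\downarrow0$. For each $k$, fix one large $\kappa=\kappa_k\ge1/\theta_k$, and denote the corresponding objects by $z_k,x_k,y_k,\tau_k,R_k$. By (\ref{zstar}), (\ref{unif}) and $\tau^\infty>0$, we can arrange that
\begin{equation}\label{small}
\begin{gathered}
0<\tau_k\le2\theta_k^2,\qquad\|z_k-\bar z\|_2^2\le3\theta_k,\qquad\|y_k-\bar z\|_\infty^2\le2\theta_k,\\
V(y_k(t),x_k(t),t)\le2\tau_k\quad\mbox{a.e.}
\end{gathered}
\end{equation}

\medskip\noindent\textbf{STEP 4:} We derive the optimality conditions for (\ref{Ik}). Let $a_k$ be a point of $C$ nearest to $x_k(T)$. In (\ref{Ik}), replace $\dist(x_z(T),C)$ by $|x_z(T)-a_k|$, and replace the minimum in (\ref{M}) by the value at $y_k(t)$. The new functional $\tilde I$ majorizes the old one and agrees with it at $(z_k,\tau_k,R_k)$. So this point minimizes $\tilde I$. With the convention $0/0=0$, define
\begin{align*}
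\lambda_{0,k}&=\kappa_k(P(\bar z)+\theta_k^2-P(z_k)-\tau_k)_+,\\
\zeta_k&=\kappa_k(|a_k-x_k(T)|-\tau_k)_+\frac{a_k-x_k(T)}{|a_k-x_k(T)|},\\
\lambda_k(t)&=-\kappa_k(V-2\tau_k)_+\,G^-/V\quad\mbox{evaluated at }(z_k(t),x_k(t),t),\\
\eta_k(t)&=-\kappa_k(V-\tau_k)_+\,G^-/V\quad\mbox{evaluated at }(y_k(t),x_k(t),t),\\
\alpha_k(t)&=\kappa_k(|y_k(t)-\bar z(t)|^2-R_k)_+ .
\end{align*}
The vector $-\zeta_k$ is a proximal normal to $C$ at $a_k$. Differentiating $\tilde I$ in $\tau$ and in $R$, we get
\begin{equation}\label{norm}
\lambda_{0,k}+|\zeta_k|+2\|\lambda_k\|_1+\|\eta_k\|_1=1,\qquad\|\alpha_k\|_1=\theta_k .
\end{equation}
Let $H_k$ be the Hamiltonian (\ref{Ham}) associated with $\lambda_{0,k}$, $\zeta_k$ and
\[
d\pi_k=\big[\nabla_xG(z_k(t),x_k(t),t)'\lambda_k(t)+\nabla_xG(y_k(t),x_k(t),t)'\eta_k(t)\big]\,dt .
\]
By (\ref{norm}), $\|\pi_k\|\le C_0$, so the $C^2(B_t)$ norm of $H_k(\cdot,t)$ is at most $C_1$. Let $q_k(y,t)$ be the sum of the two quadratic terms of $Q$ and of $\kappa_k^{-1}|y-c^{\kappa_k}(t)|^2$. It is nonnegative, and its $C^2(B_t)$ norm is $O(\theta_k)$. Put
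\begin{align*}
\tilde H_k(y,t)&=H_k(y,t)-b(y-\bar z(t))-q_k(y,t),\\
F_k(y,t)&=\tilde H_k(y,t)-\frac{\kappa_k}2(V(y,x_k(t),t)-2\tau_k)_+^2 .
\end{align*}

Fix $k$ and a vector $\gamma$ with $|\gamma|\le\epsilon$, and replace $z_k$ by $\bar z+\gamma$ on a measurable set $D$. The state at time $t$ changes by
\[
\int_{D\cap[0,t]}[f(\bar z(s)+\gamma,t,s)-f(z_k(s),t,s)]\,ds=O(|D|).
\]
Because $\tau_k>0$, all penalty terms of $\tilde I$ are continuously differentiable in the state. The effect of the change of state on the integrand over $D$ itself is $O(|D|^2)$. A first order expansion and Fubini's theorem show that $\tilde I$ changes by
\[
-\int_D[F_k(\bar z(s)+\gamma,s)-F_k(z_k(s),s)]\,ds+o(|D|),
\]
where the remainder is uniform in $D$. The integrand therefore cannot exceed a positive constant on a set of positive measure. Letting $\gamma$ run through a countable dense set, we conclude that
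\begin{equation}\label{max}
z_k(t)\ \mbox{ maximizes }F_k(\cdot,t)\mbox{ on }B_t,\quad\mbox{for a.e. }t.
\end{equation}

Here the second control does its work. For large $k$, (\ref{small}) shows that both $b$ and the penalty term of $F_k$ vanish at $y_k(t)$, and $q_k\le1$. Comparing $z_k(t)$ with $y_k(t)$ in (\ref{max}), we find
\[
b(z_k(t)-\bar z(t))+\frac{\kappa_k}2(V(z_k(t),x_k(t),t)-2\tau_k)_+^2\le2C_1+1 .
\]
In view of (\ref{b}),
\begin{equation}\label{interior}
\|z_k-\bar z\|_\infty\le2\rho<\epsilon,\qquad\|V(z_k(\cdot),x_k(\cdot),\cdot)\|_\infty\to0 .
\end{equation}
So $z_k(t)$ and $y_k(t)$ stay at a fixed distance from the boundary of $B_t$. Lemma \ref{pen} now shows that, for a.e. $t$, for the map $G(\cdot,x_k(t),t)$ and on the ball $B_t$,
\begin{align}
&\lambda_k(t)\mbox{ is a level multiplier for }\tilde H_k(\cdot,t)\mbox{ at }z_k(t),\label{lev1}\\
&\eta_k(t)\mbox{ is a level multiplier for }-\alpha_k(t)|\cdot-\bar z(t)|^2\mbox{ at }y_k(t).\label{lev2}
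\end{align}

\medskip\noindent\textbf{STEP 5:} We construct the multipliers, passing to subsequences without relabeling. By (\ref{small}), $z_k\to\bar z$ a.e. and $x_k\to\bar x$ uniformly. We may assume that $\lambda_{0,k}\to\lambda_0$ and $\zeta_k\to\zeta$. Since $a_k\to\bar x(T)$, we have $-\zeta\in\mathcal N_C(\bar x(T))$. Apply Proposition \ref{Young} to $(\lambda_k)$, and put $\lambda(t)=\int\xi\,d\nu_t(\xi)$. From now on we discard a null set of times, outside which $(\bar z(t),t)\in\cZ$ and all the preceding almost everywhere statements hold.

Let $\sigma_k$ be the sum of the following two measures:
\begin{itemize}
\item the image of $|\lambda_k|\,dt$, restricted to $\{|\lambda_k|>A_k\}$, under the map $t\mapsto(z_k(t),t,\lambda_k(t)/|\lambda_k(t)|)$;
\item the image of $|\eta_k|\,dt$, restricted to $\{\alpha_k<\sqrt{\theta_k}\,|\eta_k|\}$, under the map $t\mapsto(y_k(t),t,\eta_k(t)/|\eta_k(t)|)$.
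\end{itemize}
By (\ref{norm}), the omitted part of $|\eta_k|\,dt$ has mass at most $\sqrt{\theta_k}$. The measures $\sigma_k$ are bounded and live on a fixed compact set, so we may assume that they converge weakly$^*$ to a measure $\sigma$.

Consider a convergent sequence of triples of either kind, taken at times $t_k$ with $k\to\infty$, and let $(y,t,\mu)$ be its limit. By (\ref{small}) and (\ref{interior}), $G(y,\bar x(t),t)\in K$, and $|y-z|\le2\rho$ for some $(z,t)\in\cZ$. Divide (\ref{lev1}) by $|\lambda_k(t_k)|$, or (\ref{lev2}) by $|\eta_k(t_k)|$. The resulting objective functions have $C^2$ norms $O(1/A_k)$ or $O(\sqrt{\theta_k})$ on a fixed ball about $y$. Proposition \ref{limit}(i) gives $\mu\in S(y,\bar x(t),t)$. Every point of the support of $\sigma$ is such a limit. Hence $\sigma$ is carried by $\cS_{2\rho}$.

The functions $\lambda_k^\flat$ are uniformly integrable, and $\nabla_xG(z_k(t),x_k(t),t)$ tends to $\nabla_xG(\bar w(t))$ boundedly and a.e. So the part of $\pi_k$ that comes from $\lambda_k^\flat$ converges to the first term of (\ref{pi}). The rest converges weakly$^*$ to the second term. Thus $\pi_k\to\pi$ weakly$^*$.

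We may assume that $|\pi_k|$ has a weak$^*$ limit too. If $s$ is not an atom of that limit, the restrictions of $\pi_k$ to $[s,T]$ converge weakly$^*$ to the restriction of $\pi$. By (H1),
\begin{equation}\label{Hconv}
H_k(\cdot,s)\to H(\cdot,s)\quad\mbox{in }C^2(B_s),\ \mbox{ for a.e. }s.
\end{equation}

\medskip\noindent\textbf{STEP 6:} We verify (a)--(e). Fix $t$ outside a null set. By (\ref{b}) and (\ref{Hconv}), $\tilde H_k(\cdot,t)$ tends to $H(\cdot,t)$ in $C^2$ on the ball of radius $\rho$ about $\bar z(t)$. By (\ref{lev1}) and Proposition \ref{limit}, every cluster point $\xi$ of $(\lambda_k(t))$ satisfies (b) and (d) in place of $\lambda(t)$. These conditions are affine equations and inequalities in $\xi$. Integrating them against $\nu_t$ proves (b) and (d).

Let $y$ be as in (c). Lemma \ref{lsc} gives $\hat y_k\to y$ with $V(\hat y_k,x_k(t),t)=0$. By (\ref{max}),
\[
\tilde H_k(\hat y_k,t)=F_k(\hat y_k,t)\le F_k(z_k(t),t)\le\tilde H_k(z_k(t),t).
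\]
Since $b(y-\bar z(t))=0$, the limit of this inequality is (c).

For (e), let $\|\cdot\|_t$ denote the $C^2$ norm on the ball of radius $\rho$ about $\bar z(t)$. We claim that there is a constant $c$ such that $|\xi|\le c\|H(\cdot,t)\|_t$ for all $t$ outside the null set and all cluster points $\xi$ of $(\lambda_k(t))$. Otherwise we could choose times $t_j$ and indices $k_j\to\infty$ with $\lambda_{k_j}(t_j)\ne0$ and
\[
z_{k_j}(t_j)-\bar z(t_j)\to0,\qquad\|\tilde H_{k_j}(\cdot,t_j)\|_{t_j}\big/|\lambda_{k_j}(t_j)|\to0 .
\]
As in Step 5, Proposition \ref{limit}(i) would produce a point of $\cS_0$. This proves the claim, and (e) follows from it and from (\ref{Ham}).

It remains to prove (a). Suppose that $\lambda_0=0$, $\zeta=0$ and $\pi=0$, so that $H=0$. Passing to the limit in (\ref{norm}) gives
\[
2\int_0^T\!\!\int|\xi|\,d\nu_t(\xi)\,dt+2\sigma(\cS_{2\rho})\ge1 .
\]
By Proposition \ref{limit}(i), for a.e. $t$ every nonzero $\xi$ in the support of $\nu_t$ satisfies $\xi/|\xi|\in S(\bar w(t))$. Add to $\sigma$ the image of $|\xi|\,d\nu_t(\xi)\,dt$ under $(t,\xi)\mapsto(\bar z(t),t,\xi/|\xi|)$, and replace $\lambda$ by zero. This leaves the measure (\ref{pi}) unchanged, and (b)--(e) remain true. The new $\sigma$ is nonzero, which completes the proof.
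\end{proof}

The second alternative in (a) carries no information about the objective. The following hypothesis excludes it.
\begin{itemize}
\item[(H3)] For every $t\in[0,T]$, the origin is not in the convex hull of
\[
\{\nabla_xG(y,\bar x(t),t)'\mu\mid(y,t,\mu)\in\cS_0\}.
\]
\end{itemize}

\begin{theorem}\label{FJ}
Assume (H1)--(H3). For all sufficiently small $\rho>0$, the multipliers of Theorem \ref{main} satisfy $\lambda_0+|\zeta|+\|\pi\|>0$. If, in addition, $\cS_0$ has no point with $t=0$ or $t=T$, then $\lambda_0>0$ or the function $s\mapsto\zeta+\pi([s,T])$ is nonzero on a set of positive measure.
\end{theorem}
\begin{proof}
For small $\rho$, (H3) holds with $\cS_{2\rho}$ in place of $\cS_0$. Otherwise, along a sequence $\rho\to0$, Carath\'eodory's theorem would give vanishing convex combinations of $d+1$ of these vectors. By Lemma \ref{closed}, their limit would violate (H3).

Suppose that $\lambda=0$ and $\sigma\ne0$, and disintegrate $\sigma$ with respect to its time marginal $\sigma_0$. By (\ref{pi}), the density $d\pi/d\sigma_0$ lies $\sigma_0$-a.e. in a compact convex hull that does not contain the origin. So $\pi\ne0$, and the first assertion follows from (a).

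Under the additional hypothesis, $\cS_{2\rho}$ has no point with $t\in\{0,T\}$ for small $\rho$. Then $\pi$ has no atom at $0$ or $T$. If $\zeta+\pi([s,T])=0$ for a.e. $s$, it follows that $\zeta=0$ and $\pi=0$, whence $\lambda_0>0$.
\end{proof}

\begin{example}\label{fold}
Let $n=2$ and $d=1$, with the single constraint $h=z_1^2-x=0$. The rank drops where $z_1=x=0$. There the only singular vector is $\mu=-1$, and $\nabla_xh'\mu=1$. So (H3) holds along every feasible function, whatever $\phi$ and $f$ are, and the second term of (\ref{pi}) is a nonnegative measure carried by $\{t\mid\bar x(t)=0\}$. If $z_1$ appears nowhere else, it is a squared slack for $x\ge0$, and this is the usual sign of a state constraint multiplier. The theorem also allows $z_1$ to enter the objective and the dynamics.

The measure cannot be omitted. Take $f=z_2$, $\phi=-z_2$ and $C=\R$. Then $P(z)=-x_z(T)\le0$, so $\bar z=0$ is optimal. Condition (b) requires $\pi([s,T])=\lambda_0$ for a.e. $s$. For an absolutely continuous $\pi$, this forces $\lambda_0=0$ and $\pi=0$.
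\end{example}

\begin{remark}
Hypothesis (H3) cannot simply be dropped. For $n=1$, $\phi=z$, $h=z^2$, $f=0$ and $C=\R^d$, all multipliers have $\lambda_0=0$, $\zeta=0$ and $\pi=0$. Note also that the Dubovitskii-Milyutin measure is carried by the closure in measure of the solution itself, whereas ours is carried by a thin tube around it. For inequality constraints, Theorem \ref{main} is weaker in this respect. In return it adds the eigenvalue condition and the maximum condition (c).
\end{remark}

\section{KKT conditions for constraints of variable rank}

We now replace (H3) by the stronger hypothesis
\begin{itemize}
\item[(H4)] $\cS_0=\emptyset$.
\end{itemize}
Explicitly, for $(z,t)\in\cZ$ and $w=(z,\bar x(t),t)$, every admissible $\mu\ne0$ with $\mu'\nabla G(w)=0$ must give $\nabla^2(\mu'G)(w)$ at least $r(w)$ positive eigenvalues on $N(w)$. The Mangasarian-Fromovitz condition says that no such $\mu$ exists. So (H4) is weaker than that condition on $\cZ$, and hence weaker than the full rank condition.

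\begin{theorem}\label{KKT}
Assume (H1), (H2) and (H4). Let $\rho\in(0,\epsilon/2)$ satisfy $\cS_{2\rho}=\emptyset$, as every sufficiently small $\rho$ does. Then there are $\lambda_0\ge0$ and $\zeta\in-\mathcal N_C(\bar x(T))$, not both zero, and $\lambda=(u,v)\in L_\infty([0,T];\R^p\times\R^m)$ with the following property. If
\[
H(y,s)=\lambda_0\phi(y,s)+\zeta'f(y,T,s)+\int_s^T\lambda(t)'\nabla_xG(\bar w(t))f(y,t,s)\,dt,
\]
then for a.e. $t$,
\begin{gather}
\nabla H(\bar z(t),t)+\sum_{i=1}^pu_i(t)\nabla h_i(\bar w(t))+\sum_{j=1}^mv_j(t)\nabla g_j(\bar w(t))=0,\label{k1}\\
v(t)\ge0,\qquad v(t)'g(\bar w(t))=0,\label{k2}\\
H(\bar z(t),t)=\max\{H(y,t)\mid|y-\bar z(t)|\le\rho,\ G(y,\bar x(t),t)\in K\}.\label{k3}
\end{gather}
The second order condition (\ref{Leg}) holds for a.e. $t$ with $r(\bar w(t))\le1$. If $C=\R^d$, we can take $\lambda_0=1$ and $\zeta=0$.
\end{theorem}
\begin{proof}
By Lemma \ref{closed}, $\cS_{2\rho}$ is empty for small $\rho$. Apply Theorem \ref{main}. Then $\sigma=0$, and (b) and (c) become (\ref{k1})--(\ref{k3}). By (e), for some constant $c$,
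\[
|\lambda(t)|\le c(\lambda_0+|\zeta|)+c\int_t^T|\lambda(s)|\,ds\quad\mbox{a.e.}
\]
Gronwall's inequality gives $\|\lambda\|_\infty\le ce^{cT}(\lambda_0+|\zeta|)$. If $\lambda_0$ and $\zeta$ were both zero, then $\lambda$, $\pi$ and $\sigma$ would all vanish, contrary to (a). When $C=\R^d$ we have $\zeta=0$, and we divide by $\lambda_0$.

In view of (d), it remains to prove (\ref{Leg}) when $r(\bar w(t))=1$ and $\bar w(t)$ is not curved. Let $\mu$ be a unit vector spanning the left kernel of the active gradients. Its Hessian vanishes on $N(\bar w(t))$, so by (H4) neither $\mu$ nor $-\mu$ is admissible. Hence the Mangasarian-Fromovitz condition holds at $\bar z(t)$ for the finite-dimensional problem in (\ref{k3}). Under that condition, each critical direction satisfies the second order inequality with some KKT multiplier $\tilde\lambda$ \cite[Section 5.2]{bs}. Every $\gamma\in N(\bar w(t))$ is critical, by (\ref{k1}). Since $\tilde\lambda-\lambda(t)$ is a multiple of $\mu$, the inequality also holds with $\lambda(t)$.
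\end{proof}

\begin{remark}
If $f=0$ and $C=\R^d$, then $H=\phi$. If moreover $r(\bar w(t))\le1$ a.e., integrating (\ref{Leg}) gives the second order condition of \cite[Theorem 4.1]{source}. So, for data continuous in $t$, all conclusions of that theorem survive a loss of rank by one under (H4). For coupled problems we claim only the pointwise second order condition.

Unrestricted maximum conditions can fail for implicit control systems \cite{pinho}, and Devdariani and Ledyaev \cite{ledyaev} restrict the comparison to regular points. Theorem \ref{main}(c) admits every nearby feasible point without singular vectors.
\end{remark}

In the next example the rank drops on a whole interval.

\begin{example}
For $T>2\sqrt2$, consider
\[
\begin{array}{ll}
\mbox{maximize}&-\displaystyle\frac12\int_0^T[z_1^2(t)+z_2^2(t)+z_3^2(t)]\,dt\\[2mm]
\mbox{subject to}&z_1(t)z_2(t)-x(t)+1=0~~\mbox{a.e.}~t\in[0,T],\\
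&x(t)=\displaystyle\int_0^tz_3(s)\,ds,\qquad x(T)=2 .
\end{array}
\]
Where the rank drops, $r=1$ and the Hessian of the constraint is indefinite. So (H4) holds along every feasible function.

Put $\xi=x-1$. Since $(z_1^2+z_2^2)/2\ge|\xi|$, with equality attainable, the problem reduces to minimizing the convex functional $\int_0^T(|\xi|+\dot\xi^2/2)\,dt$. Its minimizer is
\[
\xi(t)=-\tfrac12(\sqrt2-t)_+^2+\tfrac12(t-T+\sqrt2)_+^2 .
\]
On $[\sqrt2,T-\sqrt2]$ we have $\bar z=0$, and (\ref{deg}) holds. The multipliers are $\lambda_0=1$, $\zeta=\sqrt2$ and $u=\ddot\xi$, which takes the values $-1$, $0$ and $1$ in turn. On the degenerate interval, (\ref{Leg}) reads $|u(t)|\le1$.
\end{example}

For the inequality $g=|z|^2-x\ge0$, the gradient in $z$ vanishes at the active point $z=0$, $x=0$. The Hessian is positive definite, so there is no singular vector, and (H4) again holds along every feasible function.

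We finish by showing that the eigenvalue count in (H4) cannot be relaxed when the corank is one or two.

\begin{proposition}\label{sharp}
Let $h:\R^n\to\R^p$ be of class $C^2$, with $p\le n$, $h(0)=0$, $r(0)=1$ and $S(0)\ne\emptyset$. Then there are a linear function $\phi$ and a $C^2$ map $\tilde h$, with the same value and the same first and second derivatives as $h$ at $0$, such that $\bar z=0$ is a local solution of
\[
\mbox{maximize }\int_0^T\phi(z(t))\,dt\quad\mbox{subject to }\tilde h(z(t))=0~~\mbox{a.e.}~t\in[0,T]
\]
and has no KKT multiplier.
\end{proposition}
\begin{proof}
Let $\mu\in S(0)$ and $N=N(0)$, so that $\dim N=n-p+1\ge1$. Let $\Pi$ be the orthogonal projection onto $\mu^\perp$. Near $0$, the solutions of $\Pi h=0$ are the points $\gamma+\omega(\gamma)$ with $\gamma\in N$, where $\omega$ is a $C^2$ map into $N^\perp$ with $\omega(0)=0$ and $\nabla\omega(0)=0$. Put
\[
q(\gamma)=\tfrac12\gamma'\nabla^2(\mu'h)(0)\gamma\le0,\qquad\psi(\gamma)=\mu'h(\gamma+\omega(\gamma))-q(\gamma)+|\gamma|^4 .
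\]
The function $\psi$ vanishes at $0$ together with its first two derivatives. Multiply it by a cutoff equal to one near $0$, and let $\tilde h(z)=h(z)-\psi(\gamma)\mu$, where $\gamma$ is the orthogonal projection of $z$ onto $N$.

A zero of $\tilde h$ near $0$ has the form $\gamma+\omega(\gamma)$ with $q(\gamma)=|\gamma|^4$, so it is the origin. Hence $\bar z=0$ is a local solution for every objective. If $\phi(z)=\gamma_0'z$ with $0\ne\gamma_0\in N$, then $\nabla\phi$ is not a combination of the constraint gradients.
\end{proof}

\begin{example}
Let $T=1$, $f=0$, $C=\R^d$, $\phi=z_1$ and $h=(z_1^2-z_2^2-t,\ 2z_1z_2)$. The feasible points at time $t$ are $(\pm\sqrt t,0)$, so $\bar z(t)=(\sqrt t,0)$ is optimal. The rank drops only at $t=0$. There $r=2$, and for every $\mu\ne0$ the matrix $\nabla^2(\mu'h)$ has exactly one positive eigenvalue, which is one fewer than (H4) requires. With $\lambda_0=1$, equation (\ref{k1}) forces $u_1(t)=-1/(2\sqrt t)$. So no bounded KKT multiplier exists.
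\end{example}

\begin{thebibliography}{99}

\bibitem{agrachev} A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 13, 1996.

\bibitem{andreani} R. Andreani, V. A. de Oliveira, J. T. Pereira and G. N. Silva. A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. \emph{IMA J. Math. Control Inform.}, 37, 2020.

\bibitem{arutyunov} A. V. Arutyunov. \emph{Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.

\bibitem{cortez} J. Becerril and K. Cortez. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

\bibitem{becerril} J. A. Becerril and M. R. de Pinho. Optimal control with nonregular mixed constraints: an optimization approach. \emph{SIAM J. Control Optim.}, 59, 2021.

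\bibitem{bellman} R. Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.

\bibitem{bs} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{bz} J. M. Borwein and Q. J. Zhu. \emph{Techniques of Variational Analysis}. Springer, 2005.

\bibitem{clarke} F. Clarke and M. R. de Pinho. Optimal control problems with mixed constraints. \emph{SIAM J. Control Optim.}, 48, 2010.

\bibitem{ledyaev} E. N. Devdariani and Yu. S. Ledyaev. Maximum principle for implicit control systems. \emph{Appl. Math. Optim.}, 40, 1999.

\bibitem{dmitruk} A. V. Dmitruk. On the development of Pontryagin's maximum principle in the works of A. Ya. Dubovitskii and A. A. Milyutin. \emph{Control Cybernet.}, 38, 2009.

\bibitem{do} A. V. Dmitruk and N. P. Osmolovskii. Local minimum principle for an optimal control problem with a nonregular mixed constraint. \emph{SIAM J. Control Optim.}, 60, 2022.

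\bibitem{gerdts} M. Gerdts. Local minimum principle for optimal control problems subject to differential-algebraic equations of index two. \emph{J. Optim. Theory Appl.}, 130, 2006.

\bibitem{hanson} M. A. Hanson and B. Mond. A class of continuous convex programming problems. \emph{J. Math. Anal. Appl.}, 22, 1968.

\bibitem{liye} A. Li and J. J. Ye. Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. \emph{Set-Valued Var. Anal.}, 24, 2016.

\bibitem{akkt} M. R. C. do Monte, R. B. Moreira and V. A. de Oliveira. Asymptotic KKT conditions for continuous-time nonlinear programming. arXiv:2605.12751, 2026.

\bibitem{source} M. R. C. do Monte and V. A. de Oliveira. Necessary optimality conditions for continuous-time optimization problems with equality and inequality constraints. arXiv preprint, February 2018.

\bibitem{mfcq} M. R. C. do Monte and V. A. de Oliveira. Necessary conditions for continuous-time optimization under the Mangasarian-Fromovitz constraint qualification. \emph{Optimization}, 69, 2020.

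\bibitem{crcq} M. R. C. do Monte and V. A. de Oliveira. A constant rank constraint qualification in continuous-time nonlinear programming. \emph{Set-Valued Var. Anal.}, 29, 2021.

\bibitem{more} J. J. Mor\'e. Generalizations of the trust region problem. \emph{Optim. Methods Softw.}, 2, 1993.

\bibitem{akktreg} R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira. A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898, 2026.

\bibitem{awmp} R. B. Moreira and V. A. de Oliveira. A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021, 2026.

\bibitem{pedregal} P. Pedregal. \emph{Parametrized Measures and Variational Principles}. Birkh\"auser, 1997.

\bibitem{pinho} M. R. de Pinho and R. B. Vinter. Necessary conditions for optimal control problems involving nonlinear differential algebraic equations. \emph{J. Math. Anal. Appl.}, 212, 1997.

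\end{thebibliography}

\end{document}
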